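# Sharp Model-free Benchmarks for Spread Option Heuristics in Frictionless Commodity Storage Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Merchants often value commodity storage by solving a linear program that selects a basket of calendar spread options. When injection and withdrawal capacities bind, the evidence on the quality of this heuristic is numerical and tied to particular price models. We determine its worst-case performance over all horizons and all nonnegative price models, for an initially empty facility without fuel losses or variable costs. Suppose that the two capacities are equal and that a full facility takes an integer number $n$ of periods to empty. The worst-case ratio of the value of storage to the value of the basket then lies between $\log_2(n+1)$ and $\log_2(n+1)+1.45$. The upper bound comes from an explicit static portfolio of spread options. The lower bound applies to every model-free lower bound computed from the inputs of the linear program: two markets can agree on all these inputs while their storage values differ by a factor arbitrarily close to $\log_2(n+1)$. Reoptimization overcomes this barrier. A new policy that re-solves the same linear program on adaptively chosen time windows earns a small but universal fraction of the value of storage. We also obtain the sharp coefficient of the logarithm for unequal capacities. With variable costs, the basket has no purely multiplicative guarantee.

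## 1. Introduction

A storage contract lets a merchant buy a commodity, hold it, and sell it later, subject to limits on space and on the rates of injection and withdrawal. Its value solves a stochastic dynamic program whose state includes the entire forward curve. Because this program is too large to solve, practitioners rely on heuristics (Eydeland and Wolyniec [3], Gray and Khandelwal [4]). The basket of spread options (LP) heuristic allocates the capacity of the facility to options on the price differences between pairs of dates. The intrinsic (I) heuristic optimizes against the current forward curve. Each has a rolling version, RLP and RI, that is reoptimized in every period.

Lai, Margot, and Secomandi [7] ask how much of the value of storage these heuristics capture. They compute dual bounds under a multidimensional Black model. In their reported instances, the optimal value of the linear program is between 57% and 88% of the dual bound, and reoptimization closes most of the gap. Such experiments do not reveal whether this performance is due to the heuristic or to the price model. The distinction matters because a merchant does not know the true model.

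We answer the question without assuming a price model. We consider frictionless storage, that is, storage with no fuel losses or variable costs, that starts empty and faces nonnegative prices. We normalize the withdrawal capacity to 1, denote the injection capacity by $\rho$ and the space by $n$, and let

$$\kappa:=\frac{\max\{1,\rho\}}{\ln(1+\rho)}.$$

We make three contributions.

First, we show that the value of storage never exceeds $\kappa\ln(1+n)+\kappa$ times the LP value (Theorem 1). The proof yields an upper bound that is an explicit weighted sum of spread option prices. Up to an additive term that depends only on $\rho$, the argument $n$ of the logarithm can be replaced by the ratio of the peak forward value of a full inventory to the LP value. This second bound does not involve the trading frequency.

Second, we show that $\kappa\ln(1+n)$ is the true worst-case ratio, up to an additive term that depends only on $\rho$ (Theorem 2). When $1/\rho$ and $n/\rho$ are integers, we also show that the loss is due to missing information. The initial forward curve and the zero-strike spread option prices do not determine the value of storage to within any factor smaller than $\kappa\ln(1+n)$. Thus, the heuristic used in practice is essentially the best model-free lower bound that can be computed from its inputs.

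Third, we construct a reoptimization policy, labeled WLP for windowed LP, whose ratio is bounded independently of the space, the horizon, and the price model (Theorem 3). It uses only the futures and spread option prices observed over time. Our constant is large, so this result is qualitative: it shows that reoptimization changes the order of the worst-case loss. Table 1 summarizes our findings.

Table 1: Worst-case Ratio of the Value of Frictionless Storage to the Heuristic Value ($\rho=1$, Integer $n$).

| Method | Worst-case ratio |
|---|---|
| LP | Between $\log_2(n+1)$ and $\log_2(n+1)+\log_2e$ |
| Any model-free lower bound based on the LP inputs | At least $\log_2(n+1)$ |
| WLP | At most a universal constant |
| I and RI | Unbounded, already for $n=2$ |

The closest earlier work is Secomandi [11], who gives a theoretical basis for the benefit of reoptimizing these heuristics and develops dual bounds for them. That work uses the fact that a frictionless facility that can be filled or emptied in one period is a strip of options on adjacent maturities. Applied to a slower facility, this fact gives a ratio that is linear in $n$. We are not aware of an earlier sublinear guarantee, or of a matching lower bound. Wu et al. [14] show that RI can perform poorly when capacities bind, and our example in §6 is in the same spirit.

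Information relaxation bounds (Brown et al. [1], Lai et al. [7], Nadarajah et al. [9]) assess a policy on a given instance under a given model, whereas our guarantees hold for all models at once. Hénaff et al. [5] and Secomandi et al. [12] study the effect of price model error on storage. Our results bound the valuation error between any two models that fit the same spread option prices.

Two ideas in our proofs have precedents in other areas. Reproducing an inventory path with trades of fixed duration resembles emulating a queue with fiber delay lines, where logarithmic complexity also arises (Chang et al. [2], Sarwate and Anantharam [10], Kogan and Keslassy [6]). Those papers count switching components and involve no prices. Our analysis of WLP adapts the Whitney and Calderón–Zygmund decompositions (Stein [13]) so that they respect the flow of information.

We formulate the problem in §2. We prove the upper bound in §3 and construct matching instances in §4. We analyze reoptimization in §5, discuss the rolling heuristics and frictions in §6, and conclude in §7.

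## 2. Valuation Problem and Spread Option Heuristic

In this section, we state the frictionless version of the model of [7] for a general price process, and record an identity that we use twice.

The stages are $0,\ldots,N-1$. Information is described by a filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial, and expectations are risk neutral. The spot prices $s_t$, discounted to time 0, are adapted, nonnegative, and integrable. We call such a specification a *market*. The discounted futures prices are $F_{i,j}:=\mathbb E[s_j\mid\mathcal F_i]$. By convention, $s_j:=0$ for $j\ge N$.

A capacity that exceeds the space can be reduced to the space, so we assume that $n\ge\max\{1,\rho\}$. A path $x=(x_0,\ldots,x_N)$ is *nonanticipative* if each $x_{t+1}$ is $\mathcal F_t$-measurable. A *policy* is a nonanticipative inventory path with

$$x_0=0,\qquad 0\le x_t\le n,\qquad -1\le x_{t+1}-x_t\le\rho .$$

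The cash flow of a path and the value of storage are

$$\Pi(x):=\sum_{t=0}^{N-1}s_t(x_t-x_{t+1}),\qquad V:=\sup_x\mathbb E[\Pi(x)].$$

We may restrict attention to policies with $x_t\le N-t$. Indeed, replacing $x_t$ by $\min\{x_t,N-t\}$ preserves feasibility. It also weakly increases every net sale, because $(x_t+t-N)^+$ is nondecreasing in $t$.

For $0\le i<j<N$, the $i$-$j$ spread option has value $S_{i,j}:=\mathbb E[(F_{i,j}-s_i)^+]$. The LP heuristic solves

$$U:=\max_{q\ge0}\Big\{\sum_{i<j}S_{i,j}q_{i,j}:\ \sum_{j>t}q_{t,j}\le\rho,\ \ \sum_{i<t}q_{i,t}\le1,\ \ \sum_{i<t\le j}q_{i,j}\le n,\ \ \forall t\Big\}.\tag{1}$$

The three sets of constraints limit injection, withdrawal, and space. To *execute* a basket $q$ means to buy $q_{i,j}$ units in stage $i$ and sell them in stage $j$ whenever $F_{i,j}>s_i$. Executing a feasible basket is a policy whose expected cash flow is the objective in (1). Hence $U\le V$ (compare [7, Proposition 1]). Our object of study is

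$$\Gamma(n,\rho):=\sup V/U,$$

where the supremum is over all horizons and all markets with $U>0$.

A *schedule* for a path $y$ is an array $o_{t,j}$, for $0\le t\le N$ and $j\ge t$, with finitely many nonzero entries and $\sum_{j\ge t}o_{t,j}=y_t$. It assigns a tentative sale date to each unit held. Its *increments* are $e_{t,j}:=o_{t+1,j}-o_{t,j}$ for $j>t$.

**Lemma 1 (Cash flow of a schedule).** *For every schedule for $y$,*

$$\Pi(y)=\sum_j o_{0,j}s_j+\sum_{t=0}^{N-1}\sum_{j>t}e_{t,j}(s_j-s_t).\tag{2}$$

*Proof.* We have $y_t-y_{t+1}=o_{t,t}-\sum_{j>t}e_{t,j}$ and $o_{t,t}=o_{0,t}+\sum_{i<t}e_{i,t}$. Multiply the first equality by $s_t$, substitute the second, and sum over $t$. $\square$

If $e_{t,j}$ is bounded and $\mathcal F_t$-measurable, then its term in (2) has $\mathcal F_t$-conditional expectation $e_{t,j}(F_{t,j}-s_t)$. We can therefore bound the value of a policy by spread option prices if we find a schedule whose increments are nonnegative and have deterministic upper bounds.

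## 3. Upper Bound

In this section, we give one scheduling rule that works for every policy. Define

$$c:=\frac{\rho}{\ln(1+\rho)},\qquad \chi:=\max\{\rho,1/\rho\},\qquad P:=\max_jF_{0,j}.$$

Notice that $\kappa=c/\min\{1,\rho\}$ and $c\le1+\rho$.

**Theorem 1 (Guarantee for the LP heuristic).** *The following statements hold in every market.*

*(a) Let $w_h:=c\int_{h-1}^h\ln(1+1/\tau)\,1\{\tau<n\}\,d\tau$ for $h\ge1$. Then*

$$V\le\sum_{i<j}w_{j-i}S_{i,j}\le\kappa\,[1+\ln(1+n)]\,U.$$

*(b) If $U>0$ and $R:=nP/U$, then $V\le[2+\chi+\kappa\ln(3+R)]\,U$.*

*Proof.* Fix $\beta\in[0,n/2]$ and a policy $x$. Let $y_t:=x_t+\beta$, so that $\Pi(y)=\Pi(x)$.

*Step 1: The schedule.* For $\tau>0$ and $y\ge0$, define

$$\phi(\tau,y):=c\left[\ln\frac{y+\rho\tau}{(1+\rho)\tau}\right]^+.$$

This function is nondecreasing in $y$ and is positive exactly when $\tau<y$. Substituting $\tau=vy$ gives

$$\int_0^\infty\phi(\tau,y)\,d\tau=cy\int_0^1\ln\frac{1+\rho v}{(1+\rho)v}\,dv=cy\,\frac{\ln(1+\rho)}{\rho}=y.$$

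Thus, $o_{t,j}:=\int_{j-t}^{j-t+1}\phi(\tau,y_t)\,d\tau$ is a schedule for $y$. Its increments are $\mathcal F_t$-measurable and equal

$$e_{t,t+h}=\int_{h-1}^hd_t(\tau)\,d\tau,\qquad d_t(\tau):=\phi(\tau,y_{t+1})-\phi(\tau+1,y_t).$$

*Step 2: Bounds on the increments.* Let $\sigma(\tau):=\max\{\tau,(\beta+\rho\tau)/(1+\rho)\}$. Define the nonnegative deterministic functions

$$\eta(\tau):=c\ln\Big(1+\frac1\tau\Big)-c\ln\Big(1+\frac1{\sigma(\tau)}\Big),\qquad \omega(\tau):=c\ln\Big(1+\frac1{\sigma(\tau)}\Big)1\{\tau<n+\beta\}.$$

We claim that

$$\eta(\tau)\le d_t(\tau)\le\eta(\tau)+\omega(\tau).\tag{3}$$

If $\tau\ge y_{t+1}$, then $\tau+1\ge y_t$ and $\tau\ge\beta$. Hence $d_t(\tau)=\eta(\tau)=0$, and (3) holds.

Suppose that $\tau<y_{t+1}$. The injection limit gives $y_{t+1}+\rho\tau\le y_t+\rho(\tau+1)$, so

$$d_t(\tau)\le c\ln(1+1/\tau)=\eta(\tau)+\omega(\tau).$$

The withdrawal limit gives $y_t\le y_{t+1}+1$, so

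$$d_t(\tau)\ge\phi(\tau,y_{t+1})-\phi(\tau+1,y_{t+1}+1)=c\ln\Big(1+\frac1\tau\Big)-c\ln\Big(1+\frac{1+\rho}{y_{t+1}+\rho\tau}\Big).$$

The last expression is at least $\eta(\tau)$ because $y_{t+1}\ge\max\{\tau,\beta\}$. This proves (3).

Let $\eta_h$ and $\omega_h$ be the integrals of $\eta$ and $\omega$ over $(h-1,h)$. By (3),

$$\mathbb E[e_{t,t+h}(F_{t,t+h}-s_t)]\le\eta_h(F_{0,t+h}-F_{0,t})+\omega_h\,\mathbb E[(F_{t,t+h}-s_t)^+].$$

Prices are nonnegative and vanish from stage $N$ on. Therefore $\sum_{t=0}^{N-1}(F_{0,t+h}-F_{0,t})\le0$, and the last expectation is zero when $t+h\ge N$. The entries $o_{0,j}$ are deterministic, nonnegative, and sum to $\beta$. Lemma 1 now yields

$$V\le\beta P+\sum_{i<j}\omega_{j-i}S_{i,j}.\tag{4}$$

*Step 3: Scaling the basket.* In any stage, the basket $q_{i,j}=\omega_{j-i}$ injects at most $\int\omega$ and withdraws at most $\int\omega$. The space that it uses is at most

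$$\sum_hh\,\omega_h\le c\int_0^{n+\beta}\lceil\tau\rceil\ln(1+1/\tau)\,d\tau\le c(n+\beta)\ln4.$$

Here we used $\int_0^1\ln(1+1/\tau)\,d\tau=\ln4$ and $(\tau+1)\ln(1+1/\tau)\le\ln4$ for $\tau\ge1$. Suppose that a number $B$ satisfies

$$B\ge\int_0^\infty\omega(\tau)\,d\tau,\qquad B\ge c(1+\beta/n)\ln4.\tag{5}$$

Then this basket multiplied by $\min\{1,\rho\}/B$ is feasible in (1). The sum in (4) is therefore at most $BU/\min\{1,\rho\}$.

(a) Take $\beta=0$. Then $\omega_h=w_h$ and $\int\omega=c[\ln(1+n)+n\ln(1+1/n)]$. Since $1+\ln2\ge\ln4$, the choice $B=c[1+\ln(1+n)]$ satisfies (5).

(b) Take $\beta=n/(R+2)$, so that $\beta P\le U$. We have

$$\int_0^\infty\omega(\tau)\,d\tau\le c\int_0^{n+\beta}\frac{d\tau}{\sigma(\tau)}=1+\rho+c\ln(3+R)=:B.$$

Moreover, $B\ge c(1+\ln3)\ge\frac32c\ln4$, so (5) holds. The claim follows from $(1+\rho)/\min\{1,\rho\}=1+\chi$. $\square$

**Remark 1 (Static superhedge).** For $\beta=0$, the proof shows that on every price path

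$$\Pi(x)\le\sum_{i<j}w_{j-i}(F_{i,j}-s_i)^++\sum_{i<j}e_{i,j}(s_j-F_{i,j}).$$

The seller of a storage contract can thus cover any behavior of its holder with one basket bought at inception and costless forward trades. The weights depend only on the facility.

## 4. Worst-case Instances

In this section, we show that Theorem 1 is sharp. We call a facility *commensurate* if $1/\rho$ and $n/\rho$ are integers.

**Theorem 2 (Sharpness).** *(a) For every facility,*

$$\kappa\ln(1+n)-\max\{1,\rho\}\ \le\ \Gamma(n,\rho)\ \le\ \kappa\ln(1+n)+\kappa.$$

*For a commensurate facility, $\Gamma(n,\rho)\ge\kappa\ln(1+n)$.*

*(b) For a commensurate facility and any $\epsilon>0$, there are two markets with the same horizon, the same initial forward curve, and the same values $S_{i,j}$ for all $i<j$, whose storage values $V'$ and $V''>0$ satisfy*

$$V'/V''\ge\kappa\ln(1+n)-\epsilon.$$

*Proof.* We describe a market by finitely many scenarios and a filtration on them. Each scenario has a weight and a path $\xi\in\mathbb R_+^N$. We take probabilities proportional to the weights and set $s_t:=\mu\,\mathbb E[\xi_t\mid\mathcal F_t]$, where $\mu$ is the total weight. The tower property gives three rules:

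- $F_{0,j}$ is the weighted sum of $\xi_j$ over all scenarios.
- $\mathbb E[\Pi(x)]$ is the weighted sum of $\sum_t\xi_t(x_t-x_{t+1})$ over all scenarios.
- Each atom of $\mathcal F_i$ contributes to $S_{i,j}$ the positive part of the weighted sum of $\xi_j-\xi_i$ over that atom.

(a) The upper bound is Theorem 1(a). For the lower bound, let $\bar m:=\lfloor n/\rho\rfloor$. Let $\alpha:=1/\rho$ if the facility is commensurate and $\alpha:=1+1/\rho$ otherwise. Define the nonincreasing sequence

$$Y_p:=\ln\frac{p+\alpha}{p+\alpha-1}\quad(1\le p\le\bar m),\qquad Y_p:=0\quad(p>\bar m).$$

Fix a large integer $M$ and let $N:=M+\lceil(1+\rho)\bar m\rceil$. For each $u\in\{1,\ldots,M\}$ and $m\in\{1,\ldots,\bar m\}$, create $m+2$ scenarios, each of weight $Y_m-Y_{m+1}$:

- one *rise*, with $\xi_t=1\{t\ge u+m\}$;
- for each $k=0,\ldots,m$, *crash $k$*, with $\xi_t=1\{t<u+(1+\rho)k\}$.

The pair $(u,m)$ is revealed in stage 1. In stage $u+k$, it is revealed whether the scenario is crash $k$.

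*Value of storage.* Consider the policy that injects $\rho$ per stage from stage $u$, until a crash is revealed or stage $u+m$ is reached, and then empties the facility as fast as possible. In crash $k$, all its trades occur by stage $u+k+\lceil\rho k\rceil-1<u+(1+\rho)k$. They are all made at $\xi=1$, so the policy earns zero. In the rise, it earns $\rho m$. Hence

$$V\ge M\rho\sum_{m=1}^{\bar m}m(Y_m-Y_{m+1})=M\rho\sum_{p=1}^{\bar m}Y_p=M\rho\ln(1+\bar m/\alpha).\tag{6}$$

*Values of the options.* Fix $i\ge1$ and $j=i+h$. A revealed crash contributes nothing to $S_{i,j}$. Consider the atom of $\mathcal F_i$ that contains the rise of $(u,m)$, and let $p:=i-u+1$. The crashes in this atom have $\xi_j-\xi_i\le0$. The rise has $\xi_j-\xi_i=1$ if $p\le m\le p+h-1$, and zero otherwise. Assume that $p\le m\le p+h-1$. There are three cases.

- If $p\le0$, crash 0 is in the atom and cancels the rise.
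- If $1\le p\le(h-1)/\rho$, crash $p$ is in the atom and $j\ge u+(1+\rho)p$, so it cancels the rise.
- If $p>(h-1)/\rho$, every crash in the atom has $k\ge p$ and hence $\xi_i=\xi_j=1$. The atom contributes $Y_m-Y_{m+1}$.

Let $p_h:=\lfloor(h-1)/\rho\rfloor+1$. Summing over $m$ and then over $u$ gives

$$S_{i,i+h}\le\sum_{p\ge p_h}(Y_p-Y_{p+h})=\sum_{p=p_h}^{p_h+h-1}Y_p=:H_h,\tag{7}$$

with equality when $\bar m\le i\le M$. The cancellation by crash 0 also shows that $S_{0,j}=0$. Our choice of $\alpha$ ensures that $p_h+\alpha-1\ge h/\rho$, so

$$H_h\le\ln\Big(1+\frac h{p_h+\alpha-1}\Big)\le\ln(1+\rho).$$

The total notional amount of a feasible basket is at most $N\min\{1,\rho\}$. Thus, $U\le N\min\{1,\rho\}\ln(1+\rho)$. Also, $U>0$ by (6) and Theorem 1. Letting $M\to\infty$ gives

$$\Gamma(n,\rho)\ge\kappa\ln(1+\bar m/\alpha).$$

In the commensurate case, $1+\bar m/\alpha=1+n$. Otherwise, $1+\bar m/\alpha\ge(1+n)/(1+\rho)$. Since $\kappa\ln(1+\rho)=\max\{1,\rho\}$, this proves (a).

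(b) Let $S$ be the array of option values just constructed. In the commensurate case $p_h+\alpha-1=h/\rho$, so

$$H_h=\big[\min\{\ln(1+\rho),\ \ln((1+n)/h)\}\big]^+,$$

which is nonincreasing in $h$. For $1\le i<j<N$, define $Q_{i,j}:=\sum_{k=j}^{N-2}(S_{i,k+1}-S_{i,k})^+$. Both $Q$ and $S+Q$ are nonnegative and nonincreasing in $j$. By (7), $Q_{i,j}=0$ when $\bar m\le i\le M$, and $Q_{i,j}\le\sum_hH_h<\infty$ for all $i$. Thus, $\sum_iQ_{i,i+1}=O(1)$ as $M\to\infty$.

For $1\le i<k<N$, the *dip* $(i,k)$ is the scenario with $\xi_t=1\{t\le k,\ t\ne i\}$, fully revealed in stage 1. Among the options that expire after stage 0, it adds its weight to the $i$-$j$ options with $i<j\le k$ and nothing to the others. Any policy earns $(x_{i+1}-x_i)-x_{k+1}\le\rho$ in this scenario.

Given a nonnegative array $Z$ that is nonincreasing in its second index, let $\mathcal D(Z)$ consist of the dips with weights $Z_{i,k}-Z_{i,k+1}$, where $Z_{i,N}:=0$. These dips add exactly $Z_{i,j}$ to the value of the $i$-$j$ option for $i\ge1$. Any policy earns at most $\rho\sum_iZ_{i,i+1}$ on them.

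The first market consists of the scenarios of part (a) together with $\mathcal D(Q)$. The second consists of $\mathcal D(S+Q)$. Their option values agree for $i\ge1$.

It remains to match the initial forward curves. Every vector is the difference of two nonnegative nonincreasing vectors. We can therefore equalize the two curves by adding to each market one scenario with a nonincreasing path, revealed in stage 1. Such a scenario adds nothing to the options with $i\ge1$, and no policy earns a positive amount in it. The options with $i=0$ now agree as well, because they depend only on the initial curve.

Following the policy of part (a), and staying idle in the added scenarios, gives $V'\ge M\rho\ln(1+n)$. In the second market, $V''\le N\rho\ln(1+\rho)+O(1)$. Also, $V''>0$ because some option has positive value. Since $\rho\le1$, we have $\kappa=1/\ln(1+\rho)$, and the claim follows for large $M$. $\square$

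**Remark 2 (Optimality among model-free lower bounds).** Consider any rule that maps the initial forward curve and the values $S_{i,j}$ to a number that is at most $V$ in every market. In the first market of part (b), this rule returns at most $V''$. For a commensurate facility, its worst-case ratio is therefore at least $\kappa\ln(1+n)$. The LP heuristic attains this ratio to within the additive term $\kappa$.

**Remark 3 (Features of the instances).** In the markets of part (a), $P=F_{0,0}\le2V/\rho$. For fixed $\rho$, Theorem 1(a) then gives $R=O(n\ln n)$. Hence the coefficient $\kappa$ in Theorem 1(b) cannot be reduced either.

The instances also do not rely on information beyond prices. Adding a generic nonnegative martingale with a prescribed mean to the spot price makes $s_t$ identify the atom of $\mathcal F_t$. This changes neither the spreads nor the value of any policy that ends empty.

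## 5. Reoptimization

In this section, we show that observing the inputs of (1) as they evolve removes the logarithm. We first assume that $\rho=1$.

### 5.1 The WLP Policy

A *window* is a set of stages $J=\{a,\ldots,a+2\ell-1\}\subseteq\{0,\ldots,N-1\}$, where the *scale* $\ell\in\{1,2,4,\ldots\}$ is at most $n$ and the *start* $a$ is a multiple of $\ell$. There are fewer than $2N$ windows.

Two quantities associated with $J$ are known in stage $a$. The first is $U(J)$, the optimal value of (1) restricted to the stages in $J$, with option values $\mathbb E[(F_{i,j}-s_i)^+\mid\mathcal F_a]$. The second is

$$K(J):=\sum_{k=0}^{\ell-1}(F_{a,a+k}-F_{a,a+\ell+k}).$$

This is the expected loss from injecting at capacity in the first half of $J$ and withdrawing at capacity in the second half. We call $J$ *admissible* if $\ell=1$ or $K(J)\le2048\,U(J)$.

In each stage, the WLP policy finds the longest admissible window that starts in that stage, if there is one. It *opens* this window unless the window is contained in one opened earlier. On each opened window, it executes one half of an optimal basket for $U(J)$. The opened windows are thus the admissible windows that are maximal under inclusion.

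When $\rho\ne1$, we apply this policy to the facility with the same space and both capacities equal to $\min\{1,\rho\}$, after changing units. We denote the expected cash flow of the policy by $V^{WLP}$.

**Theorem 3 (Guarantee for the WLP policy).** *In every market, the WLP policy is feasible and $V\le8000\,\chi\,V^{WLP}$.*

We have not optimized the constant. In the multidimensional Black model of [7], the required option values are given by Margrabe's formula [8], so implementing the policy requires no simulation.

### 5.2 Analysis

The proof splits an arbitrary policy into pieces supported on windows. A piece on an inadmissible window carries so much inventory that it is unprofitable. The other pieces lie inside opened windows, where the basket captures a constant share of their value.

The *tent* of a window $J$ is the path $\Lambda^J_t:=(\ell-|t-a-\ell|)^+$. A path $y$ is *supported on $J$* if $y_t=0$ whenever $\Lambda^J_t=0$.

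**Lemma 2 (Bounds on one window).** *Let $y$ be a nonnegative nonanticipative path supported on $J$, with $|y_{t+1}-y_t|\le37$ for all $t$.*

*(a) It holds that $\mathbb E[\Pi(y)\mid\mathcal F_a]\le2535\,U(J)+0.6\,K(J)$.*

*(b) On any event in $\mathcal F_a$ on which $\Lambda^J\le y\le12\Lambda^J$, it holds that $\mathbb E[\Pi(y)\mid\mathcal F_a]\le806\,U(J)-0.4\,K(J)$.*

*Proof.* Write $\Lambda=\Lambda^J$ and $b=a+2\ell$. Let $\theta_t:=64/\max\{64,\Lambda_t\}$. For $a\le t<j<b$, define

$$\pi_{t,j}:=\theta_j\prod_{t<k<j}(1-\theta_k),\qquad r_t(y):=y_{t+1}-(1-\theta_t)y_t.$$

Because $\theta_{b-1}=1$, we have $\sum_j\pi_{t,j}=1$. Thus, setting $o_{t,j}:=y_t\pi_{t-1,j}$ for $a<t\le j<b$, and $o_{t,j}:=0$ otherwise, defines a schedule for $y$. Its increments are $r_t(y)\pi_{t,j}$. By Lemma 1,

$$\mathbb E[\Pi(y)\mid\mathcal F_a]=\sum_{a\le t<j<b}\pi_{t,j}\,\mathbb E[r_t(y)(F_{t,j}-s_t)\mid\mathcal F_a].\tag{8}$$

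The definition of $\theta_t$ gives

$$r_t(y)=\begin{cases}y_{t+1}&\text{if }\Lambda_t<64,\\ y_{t+1}-y_t+64\,y_t/\Lambda_t&\text{if }\Lambda_t\ge64.\end{cases}\tag{9}$$

First apply this construction to the tent itself, and let $q_{t,j}:=r_t(\Lambda)\pi_{t,j}$. In stage $t$, this basket injects $r_t(\Lambda)\in(0,65]$, withdraws $\theta_t\Lambda_t\le64$, and uses space $\Lambda_t\le n$. Hence $q/65$ is feasible. Define

$$A^\pm:=\sum_{a\le t<j<b}q_{t,j}\,\mathbb E[(F_{t,j}-s_t)^\pm\mid\mathcal F_a],$$

where $z^-:=\max\{-z,0\}$. Then $A^+\le65\,U(J)$. Applying (8) to $\Lambda$ shows that $A^+-A^-=-K(J)$.

Suppose that constants $\lambda_0\le\lambda_1$ satisfy $\lambda_0\le r_t(y)/r_t(\Lambda)\le\lambda_1$ for $a\le t\le b-2$. Then (8) implies

$$\mathbb E[\Pi(y)\mid\mathcal F_a]\le\lambda_1A^+-\lambda_0A^-\le65(\lambda_1-\lambda_0)U(J)-\lambda_0K(J).\tag{10}$$

(a) Since $y_a=y_b=0$, we have $0\le y\le37\Lambda$. In the first case of (9), the ratio $r_t(y)/r_t(\Lambda)$ lies in $[0,37]$. In the second case, $r_t(y)\in[-37,\,37\cdot65]$ and $r_t(\Lambda)\in[63,65]$. Thus, (10) applies with $\lambda_0=-0.6$ and $\lambda_1=38.4$.

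(b) In the first case of (9), the ratio lies in $[1,12]$. In the second case, $r_t(y)\in[27,805]$. Thus, (10) applies with $\lambda_0=0.4$ and $\lambda_1=12.8$. $\square$

Now fix a policy $x$ with $x_t\le N-t$. We call a window *active* if $\ell\ge2$ and $4\ell\le x_a<14\ell$, or if $\ell=1$ and $x_a<14$. This event belongs to $\mathcal F_a$.

**Lemma 3 (Decomposition of a policy).** *There are nonnegative nonanticipative paths $x^J$, one for each window, that sum to $x$ and have the following properties.*

*(a) The path $x^J$ is supported on $J$ and vanishes unless $J$ is active.*

*(b) If $J$ is active and $\ell\ge2$, then $\Lambda^J\le x^J\le12\Lambda^J$.*

*(c) In every outcome and for every family $\mathcal C$ of windows, the path $\sum_{J\in\mathcal C}x^J$ changes by at most 37 per stage.*

*Proof.* Let $\Sigma_t$ be the sum of $\Lambda^J_t$ over the active windows. We first show that

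$$\Sigma_t\ge\max\{1,x_t/12\},\qquad1\le t\le N-1.\tag{11}$$

If $x_t\le12$, the window $\{t-1,t\}$ is active and contributes 1. Otherwise, choose a power of two $\ell\ge2$ with $6\ell<x_t\le12\ell$. Because $x_t\le\min\{t,N-t,n\}$, every multiple $a$ of $\ell$ with $a<t<a+2\ell$ starts a window of scale $\ell$. Each of these windows is active, since $|x_a-x_t|<2\ell$. Their tents sum to $\ell$ at $t$, which proves (11).

For active $J$ and $1\le t\le N-1$, set $x^J_t:=x_t\Lambda^J_t/\Sigma_t$. Set $x^J_t:=0$ otherwise. These paths sum to $x$ and satisfy (a). They are nonanticipative because $x^J_t$ depends only on $x_0,\ldots,x_t$.

If an active window of scale $\ell$ contains stage $t$, then $|x_t-x_a|<2\ell$. Therefore

$$x_t<16\ell,\qquad\text{and}\qquad x_t>2\ell\ \text{ if }\ell\ge2.\tag{12}$$

(b) The upper bound follows from (11). If $\Lambda^J_t>0$, then $x_t>4$ by (12). Thus, every scale that contributes to $\Sigma_t$, including scale 1, is less than $x_t/2$. The windows of scale $\ell'$ contribute at most $\ell'$ in total. Summing the geometric series gives $\Sigma_t\le x_t$, and the lower bound follows.

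(c) The claim is clear in stages 0 and $N-1$, because $x_0=x_N=0$ and $x_1,x_{N-1}\le1$. Let $1\le t\le N-2$. Write $\Sigma=\Sigma'+\Sigma''$, where $\Sigma'$ collects the active windows in $\mathcal C$, and let $g:=\Sigma'/\Sigma\in[0,1]$.

Only the tents of windows that contain stage $t$ change between $t$ and $t+1$. By (12), the active ones have at most three different scales. At each scale, at most one tent rises by 1 and at most one falls by 1. Hence each of $\Sigma'$ and $\Sigma''$ changes by at most 3, and

$$|g_{t+1}-g_t|=\frac{|(1-g_t)(\Sigma'_{t+1}-\Sigma'_t)-g_t(\Sigma''_{t+1}-\Sigma''_t)|}{\Sigma_{t+1}}\le\frac3{\Sigma_{t+1}}.$$

By (11), $|g_{t+1}x_{t+1}-g_tx_t|\le|x_{t+1}-x_t|+3x_{t+1}/\Sigma_{t+1}\le37$. $\square$

*Proof of Theorem 3.* Assume first that $\rho=1$.

*Feasibility.* We show that no stage belongs to three opened windows. Suppose otherwise, and view them as real intervals $[a,a+2\ell)$. None contains another. Let $J$ be a shortest one, with scale $\ell$. Each of the other two must have an endpoint in the interior of $J$. This endpoint is a multiple of $\ell$, so it is the midpoint of $J$. But two such intervals with a common endpoint are nested or disjoint, which is a contradiction.

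Each opened window uses at most half of each capacity and half of the space, so the policy is feasible. Whether a window is opened is known at its start. Hence

$$V^{WLP}=\tfrac12\sum_G\mathbb E\big[U(G)\,1\{G\text{ is opened}\}\big].\tag{13}$$

*Performance.* Decompose a policy $x$ with $x_t\le N-t$ as in Lemma 3. On the event that $J$ is active and inadmissible, which belongs to $\mathcal F_a$, Lemmas 2(b) and 3 give

$$\mathbb E[\Pi(x^J)\mid\mathcal F_a]\le(806-0.4\cdot2048)\,U(J)\le0.$$

Since $\Pi$ is linear, discarding these pieces does not reduce the expected cash flow.

Assign each admissible window $J$ to the earliest opened window that contains it. Such a window exists and starts no later than $J$, so the assignment is known at the start of $J$. For each window $G$, let $y^G$ be the sum of the paths $x^J$ assigned to $G$. This path is nonnegative, nonanticipative, and supported on $G$. It vanishes unless $G$ is opened, and it changes by at most 37 per stage by Lemma 3(c).

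Suppose that $G$ is opened in stage $a$. If its scale is at least 2, then Lemma 2(a) and admissibility give

$$\mathbb E[\Pi(y^G)\mid\mathcal F_a]\le(2535+0.6\cdot2048)\,U(G)\le4000\,U(G).$$

If its scale is 1, this conditional expectation equals $y^G_{a+1}(F_{a,a+1}-s_a)\le37\,U(G)$. Summing over $G$ and using (13) yields $\mathbb E[\Pi(x)]\le8000\,V^{WLP}$.

For general $\rho$, any policy divided by $\chi$ is feasible for the facility with both capacities equal to $\min\{1,\rho\}$. This accounts for the factor $\chi$. $\square$

For fixed $\rho$, Theorems 2 and 3 together give markets in which WLP outperforms LP by a factor of order $\ln n$.

## 6. Rolling Heuristics and Frictions

In this section, we relate our results to the rolling heuristics and explain why we exclude frictions.

**The I and RI heuristics.** These heuristics have no multiplicative guarantee. Let $n=2$, $\rho=1$, $N=4$, and $s_0=s_1=1-\epsilon$, with $0<\epsilon<1$. Let $(s_2,s_3)$ equal $(0,2)$ or $(2,0)$ with equal probabilities, and let it be revealed in stage 2. Both heuristics fill the facility in stages 0 and 1 and earn $2\epsilon$ in expectation. In contrast, $V\ge U\ge S_{2,3}=1$. Thus, although RI is nearly optimal in the experiments of [7], it can be arbitrarily worse than LP.

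**The RLP heuristic.** Suppose that the reoptimized linear program values the inventory on hand by spot and forward sales. After each stage, the exercised options become forward sales and the unexpired options remain available. The previous solution therefore remains feasible, and its value together with the cash received is unchanged in conditional expectation. By induction, this version of RLP earns at least $U$, so it inherits the guarantees of Theorem 1. We do not know whether it has a constant guarantee.

**Frictions.** Let $V^f$ and $U^f$ be the storage and LP values with nonnegative fuel losses and variable costs. Suppose that the expected discounted charge for injecting and later withdrawing one unit is at most $f$ for every pair of dates. Frictions reduce each option value by at most $f$, and $V^f\le V$. Theorem 1(a) therefore gives

$$V^f\le\kappa\,[1+\ln(1+n)]\,\big(U^f+N\min\{1,\rho\}f\big).$$

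The additive term cannot be dropped. Let $n=\rho=1$, $N=3$, and $s_0=0$. Let $s_1$ and $s_2$ be independent and uniform on $\{0,2\}$, each revealed in its own stage, and charge 1 per unit injected. Every spread option is then worthless, so $U^f=0$. Yet buying in stage 0, and selling in stage 1 if $s_1=2$ and in stage 2 otherwise, earns $1/2$ in expectation.

## 7. Conclusions

For initially empty frictionless storage and nonnegative prices, the worst-case ratio of the basket of spread options heuristic is $\kappa\ln(1+n)$, up to an additive term that depends only on the ratio of the capacities. The options that define this heuristic also give an explicit upper bound on the value of storage. For commensurate facilities, no model-free lower bound based on the same initial prices can improve the coefficient of the logarithm. Re-solving the linear program on suitable windows removes the logarithm altogether.

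Three questions remain open. The first is the best constant that reoptimization can achieve, which we expect to be far smaller than the one in Theorem 3. The second is whether the RLP policy used in practice achieves a constant. The third concerns the multidimensional Black model: our upper bounds apply to it, but our worst-case instances are not lognormal, so it may admit stronger guarantees.
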